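# Conjugate Gibbs Sampling from a Cold Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-component Gibbs sampler of an exponential family and its conjugate prior. Sharp rates are known for special families, while the general theory needs a warm start and loses a factor of the dimension $d$ without one. We show that the sampler obeys the three-point inequality of the Bregman proximal point method. As a consequence, for every exponential family, sample size $n$ and prior sample size $n_0$, the chain started at the prior mode is within relative entropy $d/((1+n_0/n)^t-1)$ of stationarity after $t$ steps. A similar bound holds from every starting point, and the resulting mixing time has the best possible leading constant. We also find the exact asymptotics of the total variation distance. Finally, we remove the warm-start overhead of the non-Euclidean proximal sampler and obtain a dimension-free query bound for Lipschitz potentials.

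## 1 Introduction

Data augmentation, proximal sampling and iterated Bayesian learning all alternate between drawing data from a model and drawing a model from a posterior. For an exponential family $(p_\theta)$ on $\mathbb R^d$ and a prior $\pi$, this is the **two-component Gibbs sampler**:

$$X_1,\dots,X_n\overset{\text{iid}}{\sim}p_{\theta_{t-1}},\qquad S_t=\sum_{i=1}^nX_i,\qquad \theta_t\sim\pi(\cdot\mid S_t).\tag{1.1}$$

Its stationary law in $\theta$ is $\pi$. Diaconis, Khare and Saloff-Coste [10, 11] began the program of finding its rate of convergence when $\pi$ is a conjugate prior, and solved many one-dimensional cases. The question of multivariate extensions was raised in the discussion of their first paper [4].

Their two tools, orthogonal polynomials and monotone coupling, are not available for a general multivariate family. The bounds that do cover every family come from work on the **log-Laplace proximal sampler** [14, 16], which is the same chain. These bounds grow with $\log\beta$, where $\beta$ bounds the initial density with respect to $\pi$, and $\log\beta$ is typically of order $d$. Gopi et al. [14] asked for which families this overhead can be avoided. In the Gaussian case it is avoided by contraction of relative entropy, but we will see that such contraction is false in general.

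We resolve both questions with one inequality. For every exponential family, every conjugate prior with prior sample size $n_0$ and mean $\bar\theta$, and every starting point $\theta_0$, we prove

$$D\big(\mathrm{law}(\theta_t)\,\|\,\pi\big)\le\frac{d+n_0D(p_{\theta_0}\|p_{\bar\theta})}{(1+n_0/n)^t-1}.\tag{1.2}$$

The bound still holds if the prior is multiplied by a log-concave function of $\theta$, such as the indicator of a convex set. It contains no smoothness constant or condition number, and it makes the mixing time logarithmic in $d$.

The proof works in natural coordinates. There every posterior is log-concave, and the Bregman divergence of its potential dominates $n+n_0$ times the relative entropy between members of the family. A transport inequality and the chain rule then give a Lyapunov function for the chain.

Section 2 sets up the transport cost. Section 3 proves (1.2) and identifies the exact asymptotic rate. Section 4 treats sampling from function values, and Section 5 gives lower bounds.

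### 1.1 Related Work

**Gibbs Samplers for Exponential Families:** The methods of [10, 11] have been extended to particular multivariate chains, including the Dirichlet–multinomial one [18, 19]. Entropy contraction holds for smooth, strongly log-concave joint laws [2]. Asymptotic warm-start bounds are known for hierarchical models [3]. The reading of (1.1) as iterated learning is due to [15].

**Proximal Samplers:** For Gaussian $p_\theta$, the chain is the proximal sampler of [21]. Its convergence in relative entropy and its parallel with the proximal point method are developed in [8]. Gopi et al. [14] introduced the version for general log-Laplace transforms. The closest work to ours is that of Gu, Shi and Tian [16], who prove $\chi^2$ contraction under a Poincaré inequality. Combined with the Brascamp–Lieb inequality, their result already gives the lower bound $n_0/(n+n_0)$ on the spectral gap. We do not claim that bound as new.

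**Transport Methods:** Lemma 1 below is due to Bobkov and Ledoux [5] and Cordero-Erausquin [9]. Ahn and Chewi [1], building on [13], used a Bregman transport cost as a Lyapunov function for mirror Langevin algorithms. The idea of combining conditional transport inequalities with the chain rule goes back to Marton; see [23]. To our knowledge, Theorem 1 is new.

## 2 Preliminaries

### 2.1 Notation

We write $D(\cdot\|\cdot)$ for relative entropy and $d_{\rm TV}$ for total variation, so Pinsker's inequality reads $2d_{\rm TV}^2\le D$. The law of $\theta_t$ is $\mu_t$, and $t_{\rm mix}(\epsilon)$ is the first $t$ with $d_{\rm TV}(\mu_t,\pi)\le\epsilon$. A start is $\beta$-warm if $\mu_0\le\beta\pi$. Throughout,

$$\rho:=\frac n{n+n_0},\qquad \tau:=\frac1{1-\rho}=1+\frac n{n_0}.$$

### 2.2 Exponential Families and Bregman Transport

Let $\nu$ be a nonzero Borel measure on $\mathbb R^d$, and put

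$$A(\theta)=\log\int e^{\langle\theta,x\rangle}\nu(dx),\qquad p_\theta(dx)=e^{\langle\theta,x\rangle-A(\theta)}\nu(dx).$$

**Assumption 1.** $A$ is finite on a nonempty open convex set $\Omega\subset\mathbb R^d$.

Then $A$ is smooth and convex on $\Omega$, and $\nabla A(\theta)$ and $\nabla^2A(\theta)$ are the mean and covariance of $p_\theta$. Its Bregman divergence is

$$B(z,\theta):=A(z)-A(\theta)-\langle\nabla A(\theta),z-\theta\rangle=D(p_\theta\|p_z).$$

We say that a probability measure $e^{-U(\theta)}d\theta$ on $\Omega$ has **strength** $c$ if $U-cA$ is a finite convex function on $\Omega$.

**Assumption 2.** The prior $\pi=e^{-V(\theta)}d\theta$ has strength $n_0\ge0$.

Both assumptions are in force throughout. The main example is the **conjugate prior**

$$V(\theta)=n_0\big(A(\theta)-\langle x_0,\theta\rangle\big)+\text{const},\qquad n_0>0.\tag{2.1}$$

When we use this term, we assume that $\Omega=\{A<\infty\}$ and that $x_0$ is an interior point of the convex hull of $\operatorname{supp}\nu$. Diaconis and Ylvisaker [12, Theorems 1 and 2] show that this prior is proper and that $\mathbb E_\pi\nabla A=x_0$.

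Let $P_\theta(ds)=e^{\langle\theta,s\rangle-nA(\theta)}\nu^{*n}(ds)$ be the law of the sum in (1.1). Then $D(P_\theta\|P_z)=nB(z,\theta)$. If the family is infinitely divisible, $n$ may be any positive real number. The stationary joint law factors in two ways:

$$\Pi(d\theta,ds)=\pi(d\theta)P_\theta(ds)=M(ds)\pi_s(d\theta),\qquad \pi_s\propto e^{\langle s,\theta\rangle-nA(\theta)-V(\theta)}d\theta.$$

The measures $M$ and $P_\theta$ have the same null sets. For almost every $s$, the posterior $\pi_s$ is proper and has strength $n+n_0$. We write $K$ for the transition kernel of $(\theta_t)$, and $\mu P=\int P_\theta\,\mu(d\theta)$.

For probability measures $\eta,\mu$ on $\Omega$, the **Bregman transport cost** is

$$\mathcal W(\eta,\mu):=\min\{\mathbb E\,B(Z,\theta):Z\sim\eta,\ \theta\sim\mu\}.$$

We use Kantorovich duality [26, Theorems 4.1 and 5.10]. For any continuous cost $C\ge0$, the minimum of $\mathbb E\,C(Z,\theta)$ over couplings is attained. It equals the supremum of $\int a\,d\eta-\int b\,d\mu$ over bounded continuous $a,b$ with $a(z)-b(\theta)\le C(z,\theta)$.

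**Lemma 1** (Transport inequality [5, 9]). *If $\mu$ has strength $c>0$, then $c\,\mathcal W(\eta,\mu)\le D(\eta\|\mu)$ for every $\eta$.*

*Proof.* Appendix A gives a proof that covers boundaries and nonsmooth potentials. ∎

## 3 Gibbs Sampling as a Proximal Point Method

We first prove a one-step inequality and then turn it into mixing bounds.

### 3.1 Motivation and Main Inequality

Suppose $F-n_0A$ is convex. The Bregman proximal point method replaces $\theta$ by the minimizer $\theta^+$ of $F+nB(\cdot,\theta)$. Its analysis [7] rests on the three-point inequality

$$F(\theta^+)+(n+n_0)B(z,\theta^+)\le F(z)+nB(z,\theta)\qquad\text{for all }z.$$

The Gibbs sampler satisfies the same inequality, with the same constants, when points are replaced by measures and $F$ by $D(\cdot\|\pi)$.

**Theorem 1** (Three-point inequality). *For all probability measures $\mu,\eta$ on $\Omega$,*

$$D(\mu P\|M)+(n+n_0)\,\mathcal W(\eta,\mu K)\le D(\eta\|\pi)+n\,\mathcal W(\eta,\mu).\tag{3.1}$$

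*The first term is at least $D(\mu K\|\pi)$.*

*Proof.* Assume the right side is finite. Let $(Z,\theta)$ attain $\mathcal W(\eta,\mu)$. Given $(Z,\theta)$, draw $S\sim P_\theta$, and let $\gamma$ be the law of $(Z,S)$. We expand $D(\gamma\|\Pi)$ by the chain rule in both orders.

The law of $S$ given $Z$ is $\mathbb E[P_\theta\mid Z]$. By convexity of relative entropy,

$$D(\gamma\|\Pi)=D(\eta\|\pi)+\mathbb E\,D\big(\mathbb E[P_\theta\mid Z]\,\big\|\,P_Z\big)\le D(\eta\|\pi)+n\,\mathbb E\,B(Z,\theta).\tag{3.2}$$

Let $\eta_s$ be the law of $Z$ given $S=s$. The other order gives

$$D(\gamma\|\Pi)=D(\mu P\|M)+\mathbb E\,D(\eta_S\|\pi_S).\tag{3.3}$$

Now $\eta=\mathbb E\,\eta_S$ and $\mu K=\mathbb E\,\pi_S$. Take bounded continuous $a,b$ with $a(z)-b(\theta)\le B(z,\theta)$. Lemma 1, applied to each posterior, yields

$$\int a\,d\eta-\int b\,d(\mu K)=\mathbb E\Big[\int a\,d\eta_S-\int b\,d\pi_S\Big]\le\frac{\mathbb E\,D(\eta_S\|\pi_S)}{n+n_0}.$$

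Taking the supremum shows that the last term of (3.3) is at least $(n+n_0)\mathcal W(\eta,\mu K)$. Comparing with (3.2) proves (3.1). The final claim is data processing through the kernel $s\mapsto\pi_s$. ∎

**Theorem 2** (Convergence from any start). *Let $n_0>0$ and $R:=n_0\mathcal W(\pi,\mu_0)$. For every $t\ge1$,*

$$D(\mu_t\|\pi)\le D\big(\mathrm{law}(\theta_t,S_t)\,\|\,\Pi\big)\le\frac R{(1+n_0/n)^t-1}.\tag{3.4}$$

*Moreover:*

1. *If the chain starts at a point $\theta_0\in\Omega$, then $R\le d+n_0D(p_{\theta_0}\|p_{\bar\theta})$, where $\bar\theta$ is the mean of $\pi$.*
2. *If it starts at a mode of $\pi$ in $\Omega$, then $R\le d$.*
3. *If $\mu_0$ has strength $n_0$, then $R\le D(\pi\|\mu_0)$.*

*When $n_0=0$, (3.4) holds with right side $n\mathcal W(\pi,\mu_0)/t$.*

*Proof.* Deferred to Appendix B. ∎

### 3.2 Applications to Conjugate Models

#### 3.2.1 Mixing time and exact rate

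By Pinsker's inequality, Theorem 2 gives

$$t_{\rm mix}(\epsilon)\le\left\lceil\frac{\log\big(1+R/(2\epsilon^2)\big)}{\log(1+n_0/n)}\right\rceil\le\Big\lceil\tau\log\Big(1+\frac R{2\epsilon^2}\Big)\Big\rceil.\tag{3.5}$$

Table 1 compares this with earlier bounds. To see the gain over spectral estimates, start the Gaussian chain at its mode. Then $1+\chi^2(\mu_1\|\pi)=(1-\rho^4)^{-d/2}$. For fixed $n$ and $n_0$, the spectral gap therefore certifies mixing after order $d$ steps, whereas (3.5) gives order $\log d$.

| Family | Start | Steps to total variation $\epsilon$ | Source |
|---|---|---|---|
| Many one-dimensional families; multinomial | a point | sharp rates, family by family | [10, 11, 18, 19] |
| Gaussian location | finite entropy | $O\big(\tau\log\frac{1+D(\mu_0\Vert\pi)}{\epsilon}\big)$ | [8, 21] |
| Any | $\beta$-warm | $O\big(\tau\log\frac\beta\epsilon\big)$ | [16], after [14] |
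| **Any** | **any point** | $O\big(\tau\log\frac{d+n_0D(p_{\theta_0}\Vert p_{\bar\theta})}{\epsilon}\big)$ | **Theorem 2** |

*Table 1: Mixing bounds for the chain (1.1).*

The time scale $\tau$ is exact for every conjugate prior under which the mean parameter has finite variance.

**Theorem 3** (Exact rate). *Let $\pi$ be the conjugate prior (2.1), and suppose $\Sigma:=\operatorname{Cov}_\pi(\nabla A)$ is finite. Then $K$ has spectral gap exactly $1/\tau$ on $L^2(\pi)$. Its eigenspace for $\rho$ is $\{\langle u,\nabla A-x_0\rangle:u\in\mathbb R^d\}$. From every starting point $\theta_0$,*

$$\lim_{t\to\infty}\rho^{-t}d_{\rm TV}(\mu_t,\pi)=\frac12\,\mathbb E_{Z\sim\pi}\Big|\big\langle\nabla A(\theta_0)-x_0,\ \Sigma^{-1}(\nabla A(Z)-x_0)\big\rangle\Big|.$$

*Proof.* Deferred to Appendix C. ∎

**Remark 1.** These results count steps of (1.1). The cost of carrying out a step depends on the family and is a separate question.

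#### 3.2.2 Multivariate examples

**Example 1** (Graphical models). Consider the Ising family on any graph with $N$ vertices, with statistics $s_i$ and $s_is_j$, and take $x_0=0$. Flipping spin $i$ negates every parameter that involves $i$ and preserves $\pi$. Hence $\bar\theta=0$, and $D(p_{\theta_0}\|p_{\bar\theta})\le N\log2$. Uniformly over all starting points, at any temperature,

$$t_{\rm mix}(\epsilon)=O\big(\tau\log((2+n_0)N/\epsilon)\big).$$

For a centered Gaussian graphical model on $N$ vertices, the conjugate prior is the $G$-Wishart law. From its mode the chain mixes in $O(\tau\log(2N/\epsilon))$ steps, whether or not the graph is decomposable.

**Example 2** (Constrained Dirichlet priors). In the coordinates $\theta_i=\log(x_i/x_{d+1})$, the Dirichlet$(\alpha_1,\dots,\alpha_{d+1})$ law has potential

$$n_0\log\Big(1+\sum_{i\le d}e^{\theta_i}\Big)-\sum_{i\le d}\alpha_i\theta_i+\text{const},\qquad n_0=\sum_{i\le d+1}\alpha_i,$$

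for all positive $\alpha_i$ [17, Example 1]. It therefore has strength $n_0$ for the categorical family. It keeps this strength under order restrictions such as $x_1>\dots>x_{d+1}$, and under sign restrictions on log odds ratios. Theorem 2 applies to all these truncated priors.

**Example 3** (Data augmentation). Let the complete data have law $e^{\langle\theta,T(x)\rangle-C(\theta)}\nu_0(dx)$. Let the observation have likelihood $w(x)$ given $x$, and let the prior be $e^{-V_0}$. Put

$$U=C+V_0,\qquad A(\theta)=\log\int w(x)e^{\langle\theta,T(x)\rangle}\nu_0(dx).$$

Assume that both are finite and $\mathcal C^2$ on $\Omega$, and that the posterior $\pi\propto e^{A-U}$ is proper. The Tanner–Wong algorithm [25] is then (1.1) with $n=1$.

Suppose the fraction of missing information is everywhere at most $\rho\in(0,1)$, meaning $\nabla^2A\preceq\rho\nabla^2U$. Then $\pi$ has strength $1/\rho-1$, and from any point

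$$D(\mu_t\|\pi)\le\Big(d+\frac{1-\rho}\rho B(\bar\theta,\theta_0)\Big)\frac{\rho^t}{1-\rho^t}.$$

This is a finite-time form of the link between missing information and convergence [22]. It parallels the analysis of EM as mirror descent [20].

## 4 Sampling from Function Values

We now turn to the setting of [14], which arises in private convex optimization. The target is $\pi\propto e^{-f-n_0A}$ on $\Omega$ with $n_0>0$, and $f$ is available only through its values.

**Assumption 3.** For some norm $\|\cdot\|$ and constants $G,\sigma>0$, the function $f$ is convex and $G$-Lipschitz on $\Omega$, and $B(z,\theta)\ge\frac\sigma2\|z-\theta\|^2$ on $\Omega\times\Omega$.

Put $\kappa=G^2/(\sigma n_0)$, and let $q_s\propto e^{\langle s,\theta\rangle-(n+n_0)A(\theta)}$ on $\Omega$. As in [14], we implement the posterior step by rejection from $q_s$. We count only evaluations of $f$. Draws from $\mu_0$, $P_\theta$ and $q_s$ need none.

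> **Algorithm 1** (Proximal sampler with value queries)
>
> *Input:* $n$, number of steps $T$, accuracy $\epsilon$. Set $L=\log(8T/\epsilon)$.
>
> 1. Draw $\theta_0\sim\mu_0\propto e^{-n_0A}$ on $\Omega$.
> 2. For $t=1,\dots,T$:
>    - Draw $S\sim P_{\theta_{t-1}}$ and $y\sim q_S$, and evaluate $f(y)$.
>    - Make up to $\lceil8L\rceil$ trials. In each, draw $x\sim q_S$ and accept it with probability $\min\{1,e^{f(y)-f(x)-1}\}$.
>    - Stop at the first accepted $x$ and set $\theta_t=x$. If none is accepted, set $\theta_t=y$.
> 3. Return $\theta_T$.

**Theorem 4** (Dimension-free query complexity). *Let Assumption 3 hold, let $\epsilon\in(0,1/2]$, and set $T=\lceil\tau\log(1+4\kappa/\epsilon^2)\rceil$. If $\tau\ge16\kappa\log(8T/\epsilon)$, then Algorithm 1 returns a sample within total variation $\epsilon$ of $\pi$, and it evaluates $f$ at most $10T$ times in expectation.*

*If $n_0\ge1$ or the family is infinitely divisible, $n$ can be chosen so that this count is*

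$$O\Big((1+\kappa)\log^2\frac{2+\kappa}\epsilon\Big).$$

*Proof.* Deferred to Appendix D. ∎

The bound does not depend on $d$, on the diameter of $\Omega$, or on the warmness of $\mu_0$, which may be infinite.

**Example 4** (Entropic regularization). On the positive orthant, $A(\theta)=\sum_i\theta_i\log\theta_i$ is the log-Laplace transform of a product of totally skewed $1$-stable laws [24, Proposition 1.2.12]. This family is infinitely divisible. On $\Omega=\{\theta_i>0,\ \sum_i\theta_i<1\}$, Cauchy–Schwarz gives $\sum_iv_i^2/\theta_i\ge\|v\|_1^2$, so we may take $\sigma=1$ for the $\ell_1$ norm. Hence $\tilde O(1+G^2/n_0)$ evaluations suffice in every dimension when $f$ is convex and $G$-Lipschitz in $\ell_1$.

## 5 Sharpness

Three classical conjugate pairs show how far the results can be improved. The first is one of the chains studied in [10, 11].

**Theorem 5.** *Fix $n$, $n_0>0$ and $\epsilon\in(0,1)$, and use conjugate priors.*

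1. *For the Poisson family, as $\theta_0\to\infty$,*
$$t_{\rm mix}(\epsilon)=(1+o(1))\,\frac{\log\big(1+n_0D(p_{\theta_0}\|p_{\bar\theta})\big)}{\log(1+n_0/n)}.$$
2. *For the Gaussian location family started at the mode, as $d\to\infty$,*
$$t_{\rm mix}(\epsilon)\ge\Big(\frac14-o(1)\Big)\frac{\log d}{\log(1+n_0/n)}.$$
3. *For exponential distributions with unknown rate, and every fixed $t$,*
$$\sup_{\mu:\ 0<D(\mu\|\pi)<\infty}\frac{D(\mu K^t\|\pi)}{D(\mu\|\pi)}=1.$$
*For this chain there are also $\beta$-warm starts with $t_{\rm mix}(1/2)\ge c\log\beta$ for all large $\beta$, where $c>0$ does not depend on $\beta$.*

*Proof.* Deferred to Appendix E. ∎

Part 1 shows that the coefficient of $\log R$ in the first bound of (3.5) is optimal. Part 2 shows that $\log d$ is needed even from the mode, although we do not determine its best coefficient there. Part 3 shows that Theorem 2 cannot be obtained from entropy contraction. It also shows that the overhead $\log\beta$ cannot be removed if warmness is all that is known about the start.

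## References

[1] K. Ahn and S. Chewi. Efficient constrained sampling via the mirror-Langevin algorithm. *NeurIPS*, 2021.

[2] F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv preprint, 2024.

[3] F. Ascolani and G. Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Annals of Statistics*, 2024.

[4] P. Berti, G. Consonni, L. Pratelli and P. Rigo. Comment: Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 2008.

[5] S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 2000.

[6] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

[7] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 1993.

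[8] Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[9] D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canadian Journal of Mathematics*, 2017.

[10] P. Diaconis, K. Khare and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 2008.

[11] P. Diaconis, K. Khare and L. Saloff-Coste. Gibbs sampling, conjugate priors and coupling. *Sankhyā A*, 2010.

[12] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics*, 1979.

[13] A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.

[14] S. Gopi, Y. T. Lee, D. Liu, R. Shen and K. Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. *COLT*, 2023.

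[15] T. Griffiths and M. Kalish. Language evolution by iterated learning with Bayesian agents. *Cognitive Science*, 2007.

[16] A. Gu, B. Shi and K. Tian. Functional stochastic localization. arXiv preprint, 2026.

[17] Y.-P. Hsieh, A. Kavis, P. Rolland and V. Cevher. Mirrored Langevin dynamics. *NeurIPS*, 2018.

[18] K. Khare and N. Mukherjee. Convergence analysis of some multivariate Markov chains using stochastic monotonicity. *Annals of Applied Probability*, 2013.

[19] K. Khare and H. Zhou. Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Annals of Applied Probability*, 2009.

[20] F. Kunstner, R. Kumar and M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021.

[21] Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

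[22] J. S. Liu. The fraction of missing information and convergence rate for data augmentation. *Computing Science and Statistics*, 1994.

[23] K. Marton. Measure concentration for Euclidean distance in the case of dependent random variables. *Annals of Probability*, 2004.

[24] G. Samorodnitsky and M. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[25] M. Tanner and W. H. Wong. The calculation of posterior distributions by data augmentation. *JASA*, 1987.

[26] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## Appendix A. Proof of Lemma 1

Write $\mu=e^{-U}d\theta$. For $\alpha\in(0,1)$, define

$$B_\alpha(z,\theta)=A(z)-A(\theta)-\frac{A(\theta+\alpha(z-\theta))-A(\theta)}\alpha.$$

This cost is continuous. By convexity it is nonnegative and increases to $B$ as $\alpha\downarrow0$.

Take bounded continuous $a,b$ with $a(z)-b(\theta)\le cB_\alpha(z,\theta)$. Since $U-cA$ is convex,

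$$\alpha U(z)+(1-\alpha)U(\theta)-U\big(\alpha z+(1-\alpha)\theta\big)\ge c\alpha B_\alpha(z,\theta)\ge\alpha a(z)-\alpha b(\theta).$$

This is the hypothesis of the Prékopa–Leindler inequality for the functions $e^{a-U}$, $e^{-\alpha b/(1-\alpha)-U}$ and $e^{-U}$, each extended by zero outside $\Omega$. Applying it, and then Jensen's inequality, we get

$$1\ge\big(\mathbb E_\mu e^a\big)^\alpha\big(\mathbb E_\mu e^{-\alpha b/(1-\alpha)}\big)^{1-\alpha}\ge\big(\mathbb E_\mu e^a\big)^\alpha e^{-\alpha\mathbb E_\mu b}.$$

The variational formula for relative entropy now gives

$$\mathbb E_\eta a-\mathbb E_\mu b\le\mathbb E_\eta a-\log\mathbb E_\mu e^a\le D(\eta\|\mu).$$

By duality, some coupling $\gamma_\alpha$ of $\eta$ and $\mu$ satisfies $c\int B_\alpha\,d\gamma_\alpha\le D(\eta\|\mu)$.

The set of couplings is weakly compact, so $\gamma_{\alpha_j}\to\gamma$ along some sequence $\alpha_j\downarrow0$. For fixed $\alpha$, lower semicontinuity and monotonicity give

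$$c\int B_\alpha\,d\gamma\le\liminf_j\,c\int B_{\alpha_j}\,d\gamma_{\alpha_j}\le D(\eta\|\mu).$$

Let $\alpha\downarrow0$ and apply monotone convergence. ∎

## Appendix B. Proof of Theorem 2

### B.1 The Rate

Put $w_t=\mathcal W(\pi,\mu_t)$ and $k_t=D(\mathrm{law}(S_t)\|M)$. We may assume $w_0<\infty$. The law of $\theta_t$ given $S_t$ is $\pi_{S_t}$, so $k_t$ equals the middle term of (3.4). By data processing, $k_t$ is nonincreasing and is at least $D(\mu_t\|\pi)$.

Theorem 1 with $\eta=\pi$ reads $k_{j+1}+(n+n_0)w_{j+1}\le nw_j$. Multiplying by $\rho^{-j}$ gives

$$\rho^{-j}k_{j+1}\le n\rho^{-j}w_j-n\rho^{-(j+1)}w_{j+1}.$$

Summing over $0\le j<t$ yields $k_t\sum_{j<t}\rho^{-j}\le nw_0$. The sum equals $(n/n_0)(\rho^{-t}-1)$ if $n_0>0$, and it equals $t$ if $n_0=0$. This proves both forms of (3.4).

### B.2 The Initial Cost

Let $Z\sim\pi$. Since $\pi$ is log-concave, $Z$ has a mean $\bar\theta\in\Omega$. We first recall the standard bound

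$$\mathbb E\,V(Z)\le V(y)+d\qquad\text{for all }y\in\Omega.\tag{B.1}$$

For $\alpha\in(0,1)$, convexity and a change of variables give

$$\mathbb E\,e^{(1-\alpha)(V(Z)-V(y))}=\int_\Omega e^{-\alpha V(z)-(1-\alpha)V(y)}dz\le\int_\Omega e^{-V(\alpha z+(1-\alpha)y)}dz\le\alpha^{-d}.$$

As $V$ has an affine minorant, this shows that $V(Z)$ is integrable. Jensen's inequality and the limit $\alpha\uparrow1$ then give (B.1). The convex functions $n_0A$ and $V-n_0A$ have affine minorants and sum to $V$, so they are integrable too.

**Part 1.** From a point start there is only one coupling, and

$$R=n_0\,\mathbb E\,B(Z,\theta_0)=n_0B(\bar\theta,\theta_0)+n_0\big(\mathbb EA(Z)-A(\bar\theta)\big).$$

By Jensen's inequality for $V-n_0A$, the last term is at most $\mathbb EV(Z)-V(\bar\theta)$. This is at most $d$ by (B.1).

**Part 2.** If $\theta_0$ minimizes $V$, then $-n_0\nabla A(\theta_0)$ is a subgradient of $V-n_0A$ at $\theta_0$. Hence $n_0B(z,\theta_0)\le V(z)-V(\theta_0)$. Take expectations and use (B.1).

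**Part 3.** This is Lemma 1 with $\mu=\mu_0$ and $\eta=\pi$. ∎

## Appendix C. Proof of Theorem 3

### C.1 The Top of the Spectrum

Define $P:L^2(M)\to L^2(\pi)$ by $P\varphi(\theta)=\int\varphi\,dP_\theta$. Its adjoint is $P^*g(s)=\int g\,d\pi_s$. Thus $K=PP^*$ is self-adjoint and positive semidefinite.

We use the Brascamp–Lieb inequality [5, 6]. It states that if $V\in\mathcal C^2$ and $\nabla^2V\succ0$ on the open convex set $\Omega$, then every bounded smooth $g$ satisfies

$$\operatorname{Var}_\pi g\le\mathbb E_\pi\langle\nabla g,(\nabla^2V)^{-1}\nabla g\rangle.$$

Here $\nabla^2V=n_0\nabla^2A\succ0$, because $\nu$ is not supported on a hyperplane.

Let $\varphi$ be bounded and $g=P\varphi$. Then $\nabla g(\theta)=\operatorname{Cov}_{P_\theta}(\varphi(S),S)$. Let $e_\varphi(\theta)$ be the squared distance in $L^2(P_\theta)$ from $\varphi$ to the affine functions. Since $\operatorname{Cov}_{P_\theta}(S)=n\nabla^2A(\theta)$, linear regression gives

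$$\langle\nabla g,(n\nabla^2A)^{-1}\nabla g\rangle=\operatorname{Var}_{P_\theta}\varphi-e_\varphi(\theta).$$

By Brascamp–Lieb and the law of total variance,

$$\operatorname{Var}_\pi g\le\frac n{n_0}\big(\operatorname{Var}_M\varphi-\operatorname{Var}_\pi g-\mathbb E_\pi e_\varphi\big).$$

Rearranging,

$$\operatorname{Var}_\pi(P\varphi)\le\rho\big(\operatorname{Var}_M\varphi-\mathbb E_\pi e_\varphi\big).\tag{C.1}$$

This extends to all $\varphi\in L^2(M)$, because $(\mathbb E_\pi e_\varphi)^{1/2}$ is a seminorm bounded by the $L^2(M)$ norm. So the spectrum of $K$ on mean-zero functions lies in $[0,\rho]$.

Put $\psi=\nabla A-x_0$. Almost every posterior is a conjugate prior, with parameters $n+n_0$ and $(n_0x_0+s)/(n+n_0)$. By [12], $P^*\psi(s)=(s-nx_0)/(n+n_0)$, and therefore $K\psi=\rho\psi$. The coordinates of $\psi$ lie in $L^2(\pi)$ by assumption. They are linearly independent because $\nabla A$ has open range. Hence the gap is $1-\rho$, and $\Sigma$ is invertible.

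Conversely, suppose $Kg=\rho g$, so that $g$ has mean zero, and put $\varphi=P^*g$. Then $\|P\varphi\|^2=\rho^2\|g\|^2=\rho\|\varphi\|^2$. By (C.1), $e_\varphi(\theta)=0$ for almost every $\theta$. All the $P_\theta$ are equivalent to $M$, so $\varphi$ is affine $M$-almost everywhere. It follows that $g=P\varphi/\rho$ has the form $\langle u,\psi\rangle$.

### C.2 Total Variation

Fix a closed ball $Q\subset\Omega$ centered at $\theta_0$. By Jensen's inequality, $\int_Qe^{\langle s,\theta-\theta_0\rangle}d\theta\ge\operatorname{vol}Q$ for every $s$. Consequently

$$\frac{dP_{\theta_0}}{dM}(s)=\frac{e^{-nA(\theta_0)}}{\int_\Omega e^{\langle s,\theta-\theta_0\rangle-nA(\theta)-V(\theta)}d\theta}\le\frac{e^{\max_Q(nA+V)-nA(\theta_0)}}{\operatorname{vol}Q}.$$

So $h:=d\mu_1/d\pi=P^*(dP_{\theta_0}/dM)$ is bounded, and $d\mu_t/d\pi=K^{t-1}h$.

By the spectral theorem, $\rho^{-(t-1)}K^{t-1}(h-1)$ converges in $L^2(\pi)$ to the projection of $h$ on the eigenspace for $\rho$. Since $\mathbb E_\pi[h\psi]=\rho\,\psi(\theta_0)$, this projection is $\rho\langle\psi(\theta_0),\Sigma^{-1}\psi\rangle$. Convergence in $L^2(\pi)$ implies convergence of the $L^1(\pi)$ norms, which is the claim. ∎

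## Appendix D. Proof of Theorem 4

Strong convexity of $A$ gives Gaussian tails to $\mu_0$, $\pi$ and every $q_s$, so $f$ has all exponential moments under these laws. If $q$ has strength $c>0$, then Lemma 1, Assumption 3 and Cauchy–Schwarz give

$$|\mathbb E_\eta f-\mathbb E_qf|\le G\sqrt{\frac{2D(\eta\|q)}{\sigma c}}.\tag{D.1}$$

### D.1 The Exact Chain

Both $\pi$ and $\mu_0$ have strength $n_0$. By Jensen's inequality and (D.1),

$$D(\pi\|\mu_0)=-\mathbb E_\pi f-\log\mathbb E_{\mu_0}e^{-f}\le\mathbb E_{\mu_0}f-\mathbb E_\pi f\le\sqrt{2\kappa D(\pi\|\mu_0)}.$$

Part 3 of Theorem 2 therefore gives $R\le2\kappa$. By (3.5), the exact chain is within total variation $\epsilon/2$ of $\pi$ after $T$ steps.

### D.2 One Rejection Step

Fix $s$. Put $q=q_s$, $\phi=f-\mathbb E_qf$, $v=\kappa/\tau\le1/(16L)$ and $\delta=e^{-L}\le1/8$. The law $q$ has strength $n+n_0$. By (D.1) and the variational formula, for every real $u$,

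$$\log\mathbb E_qe^{u\phi}\le\sup_{k\ge0}\big(|u|\sqrt{2vk}-k\big)=\frac{u^2v}2.$$

Thus each of the events $\{\phi>1/2\}$ and $\{\phi<-1/2\}$ has $q$-probability at most $e^{-1/(8v)}\le\delta^2$.

Condition on a value of $y$ with $|\phi(y)|\le1/2$, and put $w(x)=e^{\phi(y)-\phi(x)-1}$. The target $\pi_s$ is proportional to $wq$, and an accepted draw has law proportional to $\min\{1,w\}q$. On $\{\phi\ge-1/2\}$ we have $w\le1$, so the accepted law dominates $\pi_s$ there. The distance between the two laws is therefore at most

$$\pi_s(\phi<-1/2)\le\frac{(\mathbb E_qe^{-2\phi})^{1/2}\,q(\phi<-1/2)^{1/2}}{\mathbb E_qe^{-\phi}}\le e^v\delta\le2\delta.$$

Each trial succeeds with probability at least $e^{-2}(1-\delta^2)\ge1/8$. So all trials fail with probability at most $\delta$.

Removing the conditioning on $y$, one step has total variation error at most $2\delta^2+2\delta+\delta\le4\delta$. Its expected number of evaluations is at most $1+8+2\delta^2\lceil8L\rceil\le10$. Both bounds are uniform in $s$. Coupling with the exact chain step by step adds error at most $4\delta T=\epsilon/2$.

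### D.3 The Choice of $n$

Let $\Lambda=\log((2+\kappa)/\epsilon)>1$ and $C\ge2$. In either of the stated cases, we can choose $n$ so that

$$C(1+\kappa)\Lambda\le\tau\le2C(1+\kappa)\Lambda.$$

Then $T=O(C(1+\kappa)\Lambda^2)$ and $\log(8T/\epsilon)\le\log C+O(\Lambda)$. The condition on $\tau$ holds once $C$ is a large enough absolute constant. ∎

## Appendix E. Proof of Theorem 5

Gamma laws below are parametrized by shape and rate.

**Part 1.** Put $\lambda_t=e^{\theta_t}$. Then $S_{t+1}\sim\mathrm{Poisson}(n\lambda_t)$ and $\lambda_{t+1}\sim\mathrm{Gamma}(n_0x_0+S_{t+1},\,n+n_0)$. Hence

$$\mathbb E[\lambda_{t+1}\mid\lambda_t]=\rho\lambda_t+(1-\rho)x_0,\qquad\operatorname{Var}(\lambda_{t+1}\mid\lambda_t)=\frac{n_0x_0+2n\lambda_t}{(n+n_0)^2}.$$

Let $m_t$ and $v_t$ be the mean and variance of $\lambda_t$. These identities give

$$m_{t+1}\ge\rho m_t,\qquad v_{t+1}\le\rho^2v_t+\frac{2(1-\rho)}{n_0}m_{t+1}.$$

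By induction, $v_t\le2m_t/n_0$. Consider the event $\{\lambda>m_t/2\}$. Chebyshev's inequality under $\mu_t$ and Markov's inequality under $\pi$ give

$$d_{\rm TV}(\mu_t,\pi)\ge1-\frac{8/n_0+2x_0}{\rho^t\lambda_0}.$$

So $t_{\rm mix}(\epsilon)\ge\log\lambda_0/\log(1/\rho)-O(1)$. Since $D(p_{\theta_0}\|p_{\bar\theta})\sim\lambda_0\log\lambda_0$, this is the stated lower bound. The upper bound is (3.5).

**Part 2.** Translate so that the mode is $0$. Then $\pi=\mathcal N(0,I/n_0)$ and $\mu_t=\mathcal N(0,(1-\rho^{2t})I/n_0)$. The statistic $n_0\|\theta\|_2^2$ has variance at most $2d$ under both laws, and its two means differ by $d\rho^{2t}$. Chebyshev's inequality at their midpoint gives

$$d_{\rm TV}(\mu_t,\pi)\ge1-\frac{16}{d\rho^{4t}},$$

which proves the claim.

**Part 3.** Under $\pi$, the rate $\lambda=-\theta$ has law $\mathrm{Gamma}(a,b)$ with $a=n_0+1$ and $b=n_0x_0$. One step of the chain is

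$$\lambda_t=\frac{G_t}{b+G_t'/\lambda_{t-1}}\le\lambda_{t-1}\frac{G_t}{G_t'},\tag{E.1}$$

where $G_t\sim\mathrm{Gamma}(a+n,1)$ and $G'_t\sim\mathrm{Gamma}(n,1)$ are all independent.

Start from $\mu_0=\mathrm{Gamma}(a,b\ell)$ and let $\ell\to\infty$. This start is $\ell^a$-warm, and $D(\mu_0\|\pi)=a(\log\ell+1/\ell-1)$. The law of $\ell\lambda_0$ does not depend on $\ell$.

For fixed $t$, (E.1) shows that the event $E=\{\lambda\le(\log\ell)/\ell\}$ has $\mu_t(E)\to1$. On the other hand, $\pi(E)=O(((\log\ell)/\ell)^a)$. Hence

$$D(\mu_t\|\pi)\ge\mu_t(E)\log\frac1{\pi(E)}-\log2\ge(1-o(1))\,a\log\ell.$$

Together with data processing, this shows that the supremum equals $1$.

Finally, let $c_1=\mathbb E|\log(G_1/G'_1)|<\infty$, and suppose $t\le(\log\ell)/(8c_1)$. By (E.1) and Markov's inequality, $\lambda_t\le\sqrt\ell\,\lambda_0$ with probability at least $3/4$. Since $\sqrt\ell\,\lambda_0\to0$ in probability, $d_{\rm TV}(\mu_t,\pi)\ge3/4-o(1)$ uniformly over such $t$. Taking $\beta=\ell^a$ completes the proof. ∎
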